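# Exploration without Coverage when Only Log-Linear Policies Have Linear $Q$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural actor-critic with linear features has no approximation bias when the $Q$-function of every log-linear policy lies in the span of the features. Existing guarantees under this condition rely on data that cover the feature space, while guarantees for exploration assume linear $Q$-functions for all policies. We show that the weaker condition already makes exploration tractable in three settings:

- the features are separable, which includes all two-action problems and the usual architecture with one weight vector per action;
- ties between optimal actions persist under all log-linear policies, which includes the case of no ties;
- the problem is episodic.

In each setting we prove that the optimal $Q$-function has a hidden closure property. We use it to design a one-step off-policy algorithm without importance sampling. The algorithm has regret $\tilde{\mathcal O}(d^2(1-\gamma)^{-3}\sqrt K)$ over $K$ episodes, has sample complexity $\tilde{\mathcal O}(d^4(1-\gamma)^{-7}\epsilon^{-2})$, and changes its policy $\tilde{\mathcal O}(d)$ times. The bounds involve neither a coverage coefficient nor the number of states. The algorithm is statistically efficient, but we do not claim that it is computationally efficient.

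## 1. Introduction

An actor-critic method for reinforcement learning (RL) alternates between estimating the $Q$-function of a policy and improving that policy. With linear function approximation, the actor uses log-linear policies, and the critic uses the same $d$ features to represent their $Q$-functions. The natural requirement on the features is that the critic can represent the $Q$-function of any policy the actor can produce.

Chen, Khodadadian and Maguluri (2021) analyzed off-policy natural actor-critic (NAC) in this setting. Their approximation bias vanishes exactly under this requirement, and their algorithm then needs $\tilde{\mathcal O}(\epsilon^{-3})$ samples. Exploration is left to a given behavior policy. Its quality enters their bound through the smallest eigenvalue of the feature covariance, and through a product of importance ratios whose length depends on the rarest state-action pair. Both factors can be exponentially large in the horizon, even for small tabular problems.

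This raises the question of whether the learner can find exploratory behavior by itself. Two neighboring cases are understood. If only $Q^*$ is linear, exponentially many samples are needed. If the $Q$-function of every policy is linear, polynomially many suffice. The requirement of NAC lies between the two. It constrains a family of policies with only $d$ parameters, and in a discounted problem the same parameter acts at every time step. Known exploration arguments modify a policy at selected states or at a single time step, and such modifications leave the family.

### 1.1. Main Contributions

**A Closure Theorem.** Consider the loss, measured by $Q^*$, that a greedy linear policy incurs at the next state. We prove that its conditional mean lies in a fixed space of dimension at most $2d$ (Theorem 2.1). This holds in each of the three settings above. An example shows that some such restriction is necessary.

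**From Log-Linear Policies to All Policies.** Suppose there is one weight vector per action, including a bias term. We show that realizability for log-linear policies is then equivalent to realizability for every policy that is a function of the state features (Theorem 2.2).

**Exploration without Coverage.** We give an algorithm with $\sqrt K$ regret and $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity (Theorem 2.3 and Corollary 2.4). Its critic reuses the data of all earlier policies through one-step temporal differences. Given any mixing behavior policy, it can run on a single trajectory, however poorly that policy covers the features.

### 1.2. Related Literature

**Actor-Critic Methods.** The analysis of natural policy gradient (NPG) by Agarwal et al. (2021) assumes a restart distribution with a bounded relative condition number. Chen, Khodadadian and Maguluri (2021) use a behavior policy instead. Methods that explore by themselves (Agarwal et al., 2020; Lin et al., 2026) must also represent values that include exploration bonuses, which is possible in linear Markov decision processes (MDPs).

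**Realizability for All Policies.** With a simulator, this assumption gives polynomial sample complexity (Lattimore et al., 2020; Yin et al., 2022). The closest work to ours is Weisz, György and Szepesvári (2023), who removed the simulator in finite-horizon problems by learning which states can be skipped. Mhammedi (2025) obtained an oracle-efficient algorithm, and Ke et al. (2026) a polynomial-time algorithm for deterministic dynamics. Tkachuk et al. (2024) and Zheng (2026) treat offline data under coverage assumptions. These analyses use the $Q$-functions of policies that are not log-linear. Our episodic case contains the model of Weisz, György and Szepesvári (2023) and is strictly larger (Appendix C.1).

**Weaker Assumptions.** Realizability of $Q^*$ alone is insufficient (Weisz, Amortila and Szepesvári, 2021; Wang et al., 2021). Karimi and Tan (2025) prove computational hardness when only a restricted policy class is realizable.

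| Reference | Policies with linear $Q$ | Source of exploration | Sample complexity |
|---|---|---|---|
| Wang et al. (2021) | optimal | learner | exponential lower bound |
| Yin et al. (2022) | all | simulator | polynomial |
| Weisz, György and Szepesvári (2023) | all | learner | polynomial |
| Chen, Khodadadian and Maguluri (2021) | log-linear | behavior policy | $\tilde{\mathcal O}(\epsilon^{-3})$ times coverage factors |
| This work, under Assumption 2.1 | log-linear | learner | $\tilde{\mathcal O}(d^4(1-\gamma)^{-7}\epsilon^{-2})$ |

**Techniques.** Optimism subject to constraints on Bellman errors comes from Jiang et al. (2017), Zanette et al. (2020) and Du et al. (2021). The idea of learning from a failed linearity test is due to Weisz, György and Szepesvári (2023). Our identity (7) is a parametric form of the correspondence between the NPG flow and the entropy-regularization path (Müller and Cayci, 2024). Rank-one policy changes also underlie the line theorem of Dadashi et al. (2019).

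## 2. Main Results

Section 2.1 sets up the problem, and Section 2.2 states the structural results. Sections 2.3–2.5 present the algorithm and its guarantees.

### 2.1. Preliminaries

The MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, rewards $|R(s,a)|\le1$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We regard the transition kernel $P$ as a matrix with rows $(s,a)$ and columns $s'$.

The feature matrix $\Phi$ has rows $\phi(s,a)^\top$, with $\phi(s,a)\in\mathbb R^d$, and has full column rank. We use the norm $\|w\|=\|\Phi w\|_\infty$. The log-linear policies and their approximation error are
$$\pi_\theta(a|s)\propto\exp(\phi(s,a)^\top\theta),\qquad \xi=\sup_{\theta\in\mathbb R^d}\min_w\|Q^{\pi_\theta}-\Phi w\|_\infty .$$
We always have $\xi\le H$. This error is at most the one in Chen, Khodadadian and Maguluri (2021), which uses the projected Bellman solution in place of the best $w$. The two vanish together.

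Let $\phi_\theta(s)$ be the feature vector at $s$ that maximizes $\theta^\top\phi(s,a)$, taking the lexicographically largest one if there are several. The *greedy policy* $g_\theta$ chooses uniformly among the actions with this feature vector. Write $V_w(s)=\max_a\phi(s,a)^\top w$.

The learner knows $\phi$, but not $P$, $R$ or the initial distribution $\mu$. It can draw a state from $\mu$ and run a policy from that state. It cannot reset to other states.

### 2.2. A Closure Property for the Critic

Call the features *separable* if there are polytopes $Y_1,\dots,Y_q$, no two of which have parallel edges, such that for every state $s$,
$$\operatorname{conv}\{\phi(s,a):a\in\mathcal A\}=b(s)+\sum_{j=1}^q\lambda_j(s)Y_j,\qquad\lambda_j(s)\ge0 .$$
The sum is a Minkowski sum. The number $q$ is unrestricted, and the learner never uses the decomposition. The following features are separable.

- **Two actions, with arbitrary features.** Take one segment $Y_j$ for each direction that occurs. The same works for actions in $\{0,1\}^p$ with features affine in the action.
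- **One weight vector per action.** Here $\phi(s,a)=e_a\otimes x(s)$, where $x$ is nonnegative or has a coordinate equal to one. Two states have parallel edges only if their vectors $x$ are positive multiples of each other. Their polytopes are then multiples of a common $Y_j$.
- **Almost every feature matrix.** For $d\ge2$, generically no two states have parallel edges.

**Assumption 2.1.** At least one of the following holds.

- **(S)** $\xi=0$ and the features are separable.
- **(T)** $\xi=0$, and any two optimal actions $a,a'$ at a state $s$ satisfy $Q^{\pi_\theta}(s,a)=Q^{\pi_\theta}(s,a')$ for all $\theta$.
- **(E)** The problem is episodic. The states form layers $\mathcal S_1,\dots,\mathcal S_N$, each leading to the next. The last leads to an absorbing state with zero reward and zero features. Different layers use disjoint blocks of feature coordinates. The error $\xi$ is arbitrary.

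For a transition $(s,a,s')$ define
$$\Delta_{w,\theta}=\phi(s,a)^\top w-R(s,a)-\gamma\phi_\theta(s')^\top w,\qquad z=\big(\phi(s,a),\,-\gamma\phi_0(s')\big)\in\mathbb R^{2d}.$$
Thus $\Delta_{w,\theta}$ is the temporal difference of $w$ under the policy $g_\theta$. Let $\mathcal U=\{(u',u''):\|u'\|,\|u''\|\le4H^2\}\subset\mathbb R^{2d}$.

**Theorem 2.1.** *Under Assumption 2.1, there are a vector $w^\dagger$ with $\|w^\dagger\|\le2H$ and, for each $\theta\in\mathbb R^d$, a vector $u_\theta\in\mathcal U$, such that for all $(s,a)$,*
$$\big|\mathbb E[\Delta_{w^\dagger,w^\dagger}\mid s,a]\big|\le2\xi,\tag{1}$$
$$\big|\mathbb E[\Delta_{w^\dagger,\theta}-z^\top u_\theta\mid s,a]\big|\le2\xi.\tag{2}$$

When $\xi=0$, Eq. (1) says that $\Phi w^\dagger=Q^*$. The additional information is in Eq. (2). It concerns only the unknown vector $w^\dagger$, so it does not amount to Bellman completeness. However, it holds for every $\theta$, including the wrong guesses of a learner.

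For the usual architecture, the proof gives more.

**Theorem 2.2.** *Let $\phi(s,a)=e_a\otimes x(s)$ with $x_1(s)=1$ for all $s$. Then $\xi=0$ if and only if $Q^\pi$ lies in the span of the features for every stationary policy $\pi$ that depends on $s$ only through $x(s)$.*

### 2.3. An Optimistic Off-Policy Algorithm

Fix a number of episodes $K\ge2$ and a confidence level $\delta\in(0,1)$. Set
$$n=\lceil H\log K\rceil,\qquad \iota=\log\frac{3Kn|\mathcal A|}{\delta},\qquad m=\lceil7d\iota\rceil,\qquad \eta=120H^3\sqrt{d\iota K}+2H\xi K .$$
In case (E), any known upper bound may replace $\xi$, both here and in the guarantees.

Episodes have $n$ steps and are grouped into epochs. For an episode $\tau$ and a function $f$ of a transition, let
$$\tau[f]=\sum_{t=0}^{n-1}\gamma^tf(S_t,A_t,S_{t+1}).$$
Let $\nu_i[f]$ be the sum of $\tau[f]$ over the episodes of epoch $i$. Before epoch $k$, the critic forms the set $\mathcal W_k$ of all $w$ with $\|w\|\le2H$ such that
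$$\sum_{i<k}\nu_i[\Delta_{w,w}]^2\le\eta^2,\tag{3}$$
$$\min_{u\in\mathcal U}\sum_{i<k}\nu_i[\Delta_{w,w_l}-z^\top u]^2\le\eta^2\quad\text{for every }l<k.\tag{4}$$

**Algorithm 1.**

1. Draw $K$ states from $\mu$, and let $\hat\mu$ be their empirical distribution.
2. For $k=1,2,\dots$, until $K$ episodes have been run:
   - Choose $w_k\in\mathcal W_k$ that maximizes $V_w(\hat\mu)$. If $\mathcal W_k$ is empty, set $w_k=0$.
   - Run episodes with $g_{w_k}$. End the epoch after the first episode at which $\nu_k[\Delta_{w_k,w_k}]>4\sqrt m\,\eta$.

Constraint (3) is the standard test of Bellman error. Used alone, it may eliminate only a small neighborhood of each failed guess. In constraint (4), the failed guess $w_l$ is fixed as a policy, so the temporal difference is affine in $w$. Each failure therefore either covers a new direction of $z$ or confines all later guesses to a slab.

### 2.4. Finite-Sample Guarantees

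**Theorem 2.3.** *Suppose Assumption 2.1 holds, and let $\pi^{(1)},\dots,\pi^{(K)}$ be the policies used in the episodes of Algorithm 1. With probability at least $1-\delta$, there are at most $2m$ epochs, and*
$$\frac1K\sum_{l=1}^K\big(V^*(\mu)-V^{\pi^{(l)}}(\mu)\big)\le\underbrace{\frac{1320\,m^{3/2}}{(1-\gamma)^3}\sqrt{\frac{d\iota}{K}}}_{\text{estimation error}}+\underbrace{\frac{22\,m^{3/2}\,\xi}{1-\gamma}}_{\text{approximation bias}} .$$

The first term is $\tilde{\mathcal O}(d^2H^3/\sqrt K)$. It depends on $|\mathcal A|$ only through logarithms. It does not depend on $|\mathcal S|$, on action gaps, or on the conditioning of $\Phi$. The second term is present only in case (E).

*Remark.* In case (E), the same proof allows $\gamma=1$, with $H=n=N$ and with $H$ in place of $1/(1-\gamma)$.

### 2.5. Sample Complexity Analysis

Let $\hat\pi$ be the policy of a uniformly random episode.

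**Corollary 2.4.** *Suppose Assumption 2.1 holds with $\xi=0$, and let $\epsilon\in(0,1)$.*

1. *With $\tilde{\mathcal O}(d^4H^7\epsilon^{-2})$ samples, $V^*(\mu)-\mathbb E[V^{\hat\pi}(\mu)]\le\epsilon$.*
2. *Suppose no resets are available, but the learner can run a policy $\pi_b$ with stationary distribution $\mu_b$ and mixing time $t_{\rm mix}$. Then the same guarantee holds for $\mu=\mu_b$ using one trajectory of length $\tilde{\mathcal O}(d^4H^6(H+t_{\rm mix})\epsilon^{-2})$.*

Part 2 uses the behavior policy only to forget the past. Unlike the result of Chen, Khodadadian and Maguluri (2021), it concerns one initial distribution and lets the learner run $\tilde{\mathcal O}(d)$ policies of its own. In exchange, all coverage factors and importance ratios disappear.

## 3. Proof Sketch of Theorems 2.1 and 2.3

Complete proofs are in Appendices A and B.

### 3.1. Proof Sketch of Theorem 2.1

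Map each parameter $w$ to the reward $B(w)=\Phi w-\gamma PV_w$ for which $\Phi w$ would be the optimal $Q$-function. The image of $B$ is a $d$-dimensional surface. Realizability for the greedy policies says that the true reward $R$ is tangent to every flat piece of this surface. One can therefore travel from any point in the direction $R$ without leaving the surface, and the parameter then approaches the optimal direction. In particular, every fold of the surface extends to the optimal parameter.

A fold is caused by a tie between actions. Under (T), ties at the optimum are invisible on the span of the $Q$-functions, and we make the argument precise using the smooth NPG flow. Under (S), each flat piece is the image of a convex cone, and we show that folds come only from summands $Y_j$ on which the optimal parameter is constant. In neither case do the folds contribute to $\Delta_{w^\dagger,\theta}$. Case (E) is direct, because the policy can be changed in one layer.

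### 3.2. Proof Sketch of Theorem 2.3

By Theorem 2.1, $w^\dagger$ is never eliminated. Optimism then bounds the regret of an epoch by its accumulated temporal difference, which the stopping rule controls.

It remains to count epochs. The vector $\nu_k[z]$ can point in a new direction only $\tilde{\mathcal O}(d)$ times. In any other epoch, we subtract from $\nu_k$ a combination of earlier epochs that nearly cancels $z$. This produces an affine function that is large at $w_k$, by (3), and small at every later guess, by (4). This too can happen only $\tilde{\mathcal O}(d)$ times.

## 4. Conclusion

Under Assumption 2.1, the condition that makes NAC unbiased also makes exploration statistically tractable, so a covering behavior policy is unnecessary.

Three questions remain open. First, we do not settle non-episodic problems that have both non-separable features and non-persistent ties. The closure property can fail there (Appendix C.2). Second, cases (S) and (T) use $\xi=0$ exactly. Third, the optimistic step is a nonconvex problem, and we have no polynomial-time implementation.

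## Appendix A. Analysis of the Critic

### A.1. Basic Facts

For a policy $\pi$, let $\Phi_\pi$ be the matrix whose row $s$ is $\sum_a\pi(a|s)\phi(s,a)^\top$. Define
$$D_\pi=\Phi-\gamma P\Phi_\pi,\qquad D_\theta=D_{g_\theta},\qquad B(w)=\Phi w-\gamma PV_w=D_ww .$$
The conditional mean of $\Delta_{w,\theta}$ is the vector $D_\theta w-R$. The conditional mean of $z^\top(u,u)$ is $D_0u$. The map $B$ is continuous and positively homogeneous.

**Lemma A.1.**

1. *We have $\|w\|\le H\|D_\pi w\|_\infty$, so $D_\pi$ is injective. Moreover, $Q^\pi=\Phi w$ if and only if $D_\pi w=R$.*
2. *We have $\|w-w'\|\le H\|B(w)-B(w')\|_\infty$ and $\|\Phi w-Q^*\|_\infty\le H\|B(w)-R\|_\infty$.*
3. *If $B(\theta_t)-tR$ stays bounded as $t\to\infty$, then $\theta_t/t$ converges to a vector $w^*$ with $\Phi w^*=Q^*$.*
4. *Fix $\theta$ and finitely many hyperplanes through the origin. There is a vector $\theta'$ outside these hyperplanes for which $\phi_\theta(s)$ is the unique maximizing feature vector at every $s$. Consequently $g_\theta$ is a limit of log-linear policies, and $\min_w\|Q^{g_\theta}-\Phi w\|_\infty\le\xi$.*

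*Proof.* Parts 1 and 2 hold because the Bellman operators are $\gamma$-contractions in $\|\cdot\|_\infty$.

For part 3, homogeneity gives $B(\theta_t/t)\to R$. Hence $\Phi\theta_t/t\to Q^*$ by part 2, and $\Phi$ has full column rank.

For part 4, take $\theta'=\theta+\sum_{i=1}^d\varepsilon^ie_i$ with $\varepsilon>0$ small. Then $\pi_{c\theta'}\to g_\theta$ as $c\to\infty$, and $Q^\pi$ is continuous in $\pi$. ∎

In cases (S) and (T), it suffices to prove that $Q^*=\Phi w^*$ for some $w^*$ and that
$$D_\theta w^*-R\in\operatorname{range}(D_0)\quad\text{for every }\theta.\tag{5}$$
Indeed, take $w^\dagger=w^*$, so that (1) holds. The vector in (5) equals $\gamma P(V^*-\Phi_{g_\theta}w^*)$ and has sup norm at most $2H$. Write it as $D_0u$. Then $\|u\|\le2H^2$ by Lemma A.1(1), and (2) holds with $u_\theta=(u,u)$.

### A.2. Proof of Theorem 2.1 under (S)

Let $v_j(\theta)$ be the lexicographically largest maximizer of $v\mapsto\theta^\top v$ over $Y_j$. Then $\phi_\theta(s)=b(s)+\sum_j\lambda_j(s)v_j(\theta)$. With $c_j=\gamma P\lambda_j$, this gives
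$$D_{\theta'}=D_\theta-\sum_jc_j\big(v_j(\theta')-v_j(\theta)\big)^\top.\tag{6}$$
We say that $w$ is *constant on* $Y_j$ if $v\mapsto w^\top v$ is constant there.

**Proposition A.2.** *Let the features be separable, and let $R$ be any reward vector that belongs to $\operatorname{range}(D_\theta)$ for every $\theta$. Then its optimal $Q$-function has the form $\Phi w^*$. Moreover, for every $\theta$ and $j$, either $c_j\in\operatorname{range}(D_\theta)$ or $w^*$ is constant on $Y_j$.*

*Proof.* Consider the hyperplanes through the origin that are orthogonal to an edge of some $Y_j$. A *chamber* is a connected component of the complement of their union. A *wall* is a connected component of the set of points lying on exactly one of them.

On a chamber, each $Y_j$ has a unique and constant maximizer. So $D_\theta$ is constant on the chamber, and $B$ agrees with this linear map on its closure.

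At a point of a wall, the maximizing face of each $Y_j$ is either a vertex or an edge normal to the wall. At most one $Y_j$ has an edge in that direction. Therefore at most one $v_j$ changes across a wall.

By Lemma A.1(4), it suffices to treat a parameter $\theta_0$ that lies in a chamber. Define
$$L=\operatorname{range}(D_{\theta_0}),\qquad J=\{j:c_j\notin L\},$$
$$\mathcal C=\{\theta:\ v_j(\theta_0)\text{ is the unique maximizer of }\theta^\top v\text{ over }Y_j\text{ for every }j\in J\}.$$
The set $\mathcal C$ is an open convex polyhedral cone containing $\theta_0$. Its closure is a union of closed chambers, and its boundary is a union of closed walls.

For $\theta\in\mathcal C$, Eq. (6) gives $\operatorname{range}(D_\theta)\subseteq L$. Both spaces have dimension $d$, so they are equal. In particular, $B(\overline{\mathcal C})\subseteq L$.

*Step 1: the image of each boundary wall is parallel to $R$.* Let $F\subseteq\partial\mathcal C$ be a wall. Choose $\theta_1\in\mathcal C$ and $\theta_2\notin\mathcal C$ in the two adjacent chambers. Exactly one $v_j$ changes across $F$, and its index belongs to $J$. The vector $\psi=v_j(\theta_2)-v_j(\theta_1)$ is a nonzero normal to $F$, and
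$$D_{\theta_2}=D_{\theta_1}-c_j\psi^\top .$$
Choose $w$ with $D_{\theta_2}w=R$. Then $c_j\,\psi^\top w=D_{\theta_1}w-R\in L$. Since $c_j\notin L$, we get $\psi^\top w=0$ and $R=D_{\theta_1}w$. Thus the hyperplane $D_{\theta_1}(\psi^\perp)$ of $L$ contains both $R$ and $B(\overline F)$.

We also have $c_j\notin\operatorname{range}(D_{\theta_2})$. Otherwise the displayed identity would give $L\subseteq\operatorname{range}(D_{\theta_2})$. The two spaces would then be equal, and $c_j$ would belong to $L$.

*Step 2: $w^*$ exists and lies in $\overline{\mathcal C}$.* By Lemma A.1(2), $B$ is injective and maps closed sets to closed sets. A continuous injection between $d$-dimensional spaces maps open sets to open sets (invariance of domain). So $B(\mathcal C)$ is open in $L$.

Choose $y\in B(\mathcal C)$ outside the finitely many hyperplanes found in Step 1. These hyperplanes contain $R$, so the line $y+\mathbb RR\subseteq L$ misses them all. It therefore misses $B(\partial\mathcal C)$. Its intersection with $B(\mathcal C)$ is thus nonempty, open and closed in the line, and must be the whole line.

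Consequently there are $\theta_t\in\mathcal C$ with $B(\theta_t)=y+tR$. By Lemma A.1(3), $\theta_t/t\to w^*$ with $\Phi w^*=Q^*$, and $w^*\in\overline{\mathcal C}$. The vector $w^*$ does not depend on $\theta_0$, so we have shown the following.

> (∗) If $\theta$ lies in a chamber and $c_j\notin\operatorname{range}(D_\theta)$, then $v_j(\theta)$ maximizes $v^\top w^*$ over $Y_j$.

*Step 3: $-w^*$ also lies in $\overline{\mathcal C}$.* Take a boundary wall as in Step 1. Statement (∗) applies to both $\theta_1$ and $\theta_2$ with the same index $j$, so $\psi^\top w^*=0$. Thus $w^*$ is orthogonal to the normal of every facet of $\overline{\mathcal C}$, and $\pm w^*\in\overline{\mathcal C}$. This also holds if there are no facets, since then $\overline{\mathcal C}=\mathbb R^d$.

For $j\in J$, the vertex $v_j(\theta_0)$ therefore both maximizes and minimizes $v^\top w^*$ over $Y_j$. Hence $w^*$ is constant on $Y_j$. ∎

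When $\xi=0$, parts 1 and 4 of Lemma A.1 show that the true reward satisfies the hypothesis of the proposition. By (6),
$$D_\theta w^*-R=(D_0w^*-R)-\sum_jc_j\big(v_j(\theta)-v_j(0)\big)^\top w^* .$$
The first term lies in $\operatorname{range}(D_0)$. Each summand either lies in that space or vanishes. This proves (5). ∎

### A.3. Proof of Theorem 2.1 under (T)

Write $Q^{\pi_\theta}=\Phi w(\theta)$, and let $U=\operatorname{span}\{w(\theta):\theta\in\mathbb R^d\}$. The map
$$w(\theta)=(D_{\pi_\theta}^\top D_{\pi_\theta})^{-1}D_{\pi_\theta}^\top R$$
is smooth and satisfies $\|w(\theta)\|\le H$. Hence the NPG flow $\dot\theta_t=w(\theta_t)$, started at $\theta$, exists for all $t\ge0$ and depends smoothly on $\theta$. It satisfies $\theta_t-\theta\in U$.

Define $\tilde B$ like $B$, with $V_\theta(s)$ replaced by $\log\sum_a\exp(\phi(s,a)^\top\theta)$. Its Jacobian is $D_{\pi_\theta}$, and $\|\tilde B(\theta)-B(\theta)\|_\infty\le\log|\mathcal A|$. Since $D_{\pi_\theta}w(\theta)=R$,
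$$\tilde B(\theta_t)=\tilde B(\theta)+tR.\tag{7}$$
By Lemma A.1(3), $\theta_t/t\to w^*$ with $\Phi w^*=Q^*$. In particular, $w^*\in U$.

Differentiate (7) with respect to the starting point, in a direction $u\in U$. This gives
$$D_{\pi_{\theta_t}}\partial_u\theta_t=D_{\pi_\theta}u .$$
Here $\partial_u\theta_t\in U$, because $\theta_t-\theta\in U$ for every starting point. Therefore $D_{\pi_\theta}U\subseteq D_{\pi_{\theta_t}}U$. Both matrices are injective, so these subspaces are equal for all $t$.

Since $\theta_t/t\to w^*$, the probability that $\pi_{\theta_t}$ assigns to any suboptimal action tends to zero. By (T), for $u\in U$ the value $\phi(s,a)^\top u$ is the same for all optimal actions at $s$. Hence $D_{\pi_{\theta_t}}u\to D_{\pi^*}u$ for any fixed optimal policy $\pi^*$. It follows that $D_{\pi^*}U\subseteq D_{\pi_\theta}U$, and again the two spaces are equal.

This holds for every starting point $\theta$. Greedy policies are limits of log-linear ones, so $D_\theta U\subseteq D_{\pi^*}U$, with equality by dimension. Both $D_\theta w^*$ and $R=D_{\pi^*}w^*$ therefore lie in $D_0U$. This proves (5). ∎

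### A.4. Proof of Theorem 2.1 under (E)

On layer $h$, the policy $g_\theta$ depends only on block $h$ of $\theta$, and $Q^{g_\theta}$ depends only on the later blocks. We construct $w^\dagger$ backward. Once the blocks after $h$ are fixed, Lemma A.1(4) supplies a block $h$ that approximates the resulting $Q$-function on $\mathcal S_h$ within $\xi$. The function $Q^\dagger=Q^{g_{w^\dagger}}$ then satisfies $\|Q^\dagger-\Phi w^\dagger\|_\infty\le\xi$. This gives (1) and $\|w^\dagger\|\le2H$.

Fix $\theta$, and let $Q'=R+\gamma Pv$, where $v(s)=\sum_ag_\theta(a|s)Q^\dagger(s,a)$. On layer $h$, $Q'$ is the $Q$-function of a greedy policy that uses $\theta$ in block $h+1$ and $w^\dagger$ afterward. Applying Lemma A.1(4) layer by layer gives $w'$ with $\|Q'-\Phi w'\|_\infty\le\xi$. Then
$$D_\theta w^\dagger-R-\Phi(w^\dagger-w')=(\Phi w'-Q')+\gamma P(v-\Phi_{g_\theta}w^\dagger).$$
The right side has sup norm at most $2\xi$, and $\|w^\dagger-w'\|\le4H$. So (2) holds with $u_\theta=(w^\dagger-w',0)$. ∎

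### A.5. Proof of Theorem 2.2

Log-linear policies depend on $s$ only through $x(s)$, which gives one direction.

Suppose $\xi=0$. Take one simplex $Y_j=\operatorname{conv}\{e_a\otimes x:a\in\mathcal A\}$ for each value $x$ of the state features. Let $\lambda_j$ be the indicator of the states with that value. Define
$$\Lambda=\bigcap_\theta\operatorname{range}(D_\theta),\qquad U^\circ=\{w:\ D_0w\in\Lambda,\text{ and }w\text{ is constant on }Y_j\text{ whenever }c_j\notin\Lambda\}.$$
Both are linear spaces, and $R\in\Lambda$.

If $\pi$ depends only on $x(s)$, then $D_\pi=D_0-\sum_jc_j(p_j-v_j(0))^\top$ for some points $p_j\in Y_j$. Thus $(D_\pi-D_0)w\in\Lambda$ whenever $w$ is constant on every $Y_j$ with $c_j\notin\Lambda$. In particular, $D_\pi U^\circ\subseteq\Lambda$.

Now apply Proposition A.2 to an arbitrary reward $R'\in\Lambda$. Its optimal parameter $w'$ is constant on every $Y_j$ with $c_j\notin\Lambda$, and satisfies $D_{w'}w'=R'$. By the previous paragraph with $\pi=g_{w'}$, we get $w'\in U^\circ$.

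So $\Lambda$ is covered by the finitely many subspaces $D_\theta U^\circ$, which forces $\dim U^\circ\ge\dim\Lambda$. Since $D_\pi$ is injective, $D_\pi U^\circ=\Lambda$. Hence $R\in\operatorname{range}(D_\pi)$, and $Q^\pi$ is linear by Lemma A.1(1). ∎

## Appendix B. Analysis of the Actor

Let $K_i$ be the number of episodes in epoch $i$, so that $\sum_iK_i=K$. Let $\mathbb E_i$ denote expectation over one fresh episode of $g_{w_i}$. We repeatedly use the bounds $|\Delta_{w,\theta}|\le5H$ for $\|w\|\le2H$, and $|z^\top u|\le8H^2$ for $u\in\mathcal U$.

### B.1. Concentration

**Lemma B.1.** *With probability at least $1-\delta$, the following hold for every epoch $i$.*

1. *For all $\theta$ and all $u\in\mathcal U$, the function $f=\Delta_{w^\dagger,\theta}-z^\top u$ satisfies $|\nu_i[f]-K_i\mathbb E_i\tau[f]|\le120H^3\sqrt{d\iota K_i}$.*
2. *$K_i\mathbb E_i\tau[\Delta_{w_i,w_i}]\le\nu_i[\Delta_{w_i,w_i}]+10H^2\sqrt{\iota K_i}$.*
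3. *$|V_w(\hat\mu)-V_w(\mu)|\le8H\sqrt{d\iota/K}$ whenever $\|w\|\le2H$.*

*On this event, $w^\dagger\in\mathcal W_k$ for all $k$.*

*Proof.* Given the past, epoch $i$ uses an initial segment of an i.i.d. sequence of episodes. For parts 1 and 2, fix $i\le K$ and a segment length $k\le K$, and allow failure probability $\delta/(3K^2)$. Note that $\log(3K^2/\delta)\le2\iota$.

*Part 1.* We have $|\tau[f]|\le b:=13H^3$. In the norm whose unit ball is $\mathcal U$, take a $1/K$-net of $\mathcal U$ with at most $(3K)^{2d}$ points. Passing to the net changes the deviation by at most $16H^3\le2b$.

On the $kn$ observed next states, $\phi_\theta$ is determined by the signs of at most $p=kn\binom{|\mathcal A|}2$ linear forms in $\theta$. These have at most $(2p+1)^d\le(Kn|\mathcal A|^2)^d$ sign patterns, zeros included. So, over all $\theta$ and all net points, the values $\tau[f]$ on the sample form at most $M$ distinct vectors, where $\log(2M)\le3d\iota$.

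Symmetrization and Massart's finite class lemma bound the expected largest deviation by $2b\sqrt{2k\log(2M)}$. McDiarmid's inequality adds $2b\sqrt{k\iota}$. The total is at most
$$2b+2b\sqrt{6kd\iota}+2b\sqrt{k\iota}\le9b\sqrt{kd\iota}\le120H^3\sqrt{kd\iota}.$$

*Part 2.* This is Hoeffding's inequality for variables bounded by $5H^2$. A union bound over $i$ and $k$ completes parts 1 and 2.

*Part 3.* The map $w\mapsto V_w(s)$ is $1$-Lipschitz and is bounded by $2H$ on the ball $\|w\|\le2H$. Use a $2H/K$-net of this ball with at most $(3K)^d$ points. Hoeffding's inequality gives the bound $4H\sqrt{d\iota/K}+4H/K$ with probability at least $1-\delta/3$.

Finally, let $f$ be $\Delta_{w^\dagger,w^\dagger}$ or $\Delta_{w^\dagger,\theta}-z^\top u_\theta$. Theorem 2.1 gives $|\mathbb E_i\tau[f]|\le2H\xi$. By part 1 and the triangle inequality,
$$\Big(\sum_i\nu_i[f]^2\Big)^{1/2}\le120H^3\sqrt{d\iota K}+2H\xi K=\eta .$$
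So $w^\dagger$ satisfies (3) and (4). ∎

### B.2. The Number of Epochs

We use two standard facts. The first is John's theorem: for a symmetric convex body $\mathcal K\subset\mathbb R^D$, there are linear coordinates whose Euclidean unit ball $\mathbb B$ satisfies $\mathcal K\subseteq\mathbb B\subseteq\sqrt D\,\mathcal K$. The second is the following potential bound.

**Lemma B.2.** *Let $D\le2d$ and $p\le K$, and let $a_1,\dots,a_p\in\mathbb R^D$ satisfy $\|a_i\|_2^2\le K$. Put $G_k=I+\sum_{i<k}a_ia_i^\top$. Then $a_k^\top G_k^{-1}a_k\ge1$ for at most $6d\iota$ indices $k$.*

*Proof.* Each such index at least doubles the determinant, and $\det G_{p+1}\le(1+K^2)^D$. Finally, $D\log_2(1+K^2)\le6d\iota$. ∎

**Lemma B.3.** *If every $\mathcal W_k$ is nonempty, there are at most $2m$ epochs.*

*Proof.* *Step 1: epochs that cover a new direction.* Use John coordinates for $\mathcal U$, and let $a_i$ represent the linear functional $u\mapsto\nu_i[z^\top u]/\eta$. Then
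$$\|a_i\|_2\le\sqrt{2d}\cdot8H^3K/\eta\le\sqrt K .$$
Call epoch $k$ *new* if $a_k^\top G_k^{-1}a_k\ge1$. By Lemma B.2, at most $m$ epochs are new.

*Step 2: each remaining epoch gives a slab.* Let $\mathcal I$ be the set of epochs that are not new and that ended by crossing the threshold. For $k\in\mathcal I$, put $e=G_k^{-1}a_k$ and $\alpha_i=a_i^\top e$. Then
$$a_k=e+\sum_{i<k}\alpha_ia_i,\qquad\|e\|_2^2+\sum_{i<k}\alpha_i^2=a_k^\top G_k^{-1}a_k<1 .$$
The functional $\tilde\nu_k=\nu_k-\sum_{i<k}\alpha_i\nu_i$ therefore satisfies $|\tilde\nu_k[z^\top u]|\le\eta$ for all $u\in\mathcal U$.

Define the affine function $\ell_k(w)=\tilde\nu_k[\Delta_{w,w_k}]$. The stopping rule, constraint (3) for $w_k$, and Cauchy–Schwarz give
$$\ell_k(w_k)>4\sqrt m\,\eta-\eta\ge3\sqrt m\,\eta.\tag{8}$$
For $j>k$, let $u$ attain the minimum in constraint (4) for $w_j$, with $l=k$. Then
$$|\ell_k(w_j)|\le\big|\tilde\nu_k[\Delta_{w_j,w_k}-z^\top u]\big|+\big|\tilde\nu_k[z^\top u]\big|\le\sqrt2\,\eta+\eta\le3\eta.\tag{9}$$

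*Step 3: counting the slabs.* Extend $\ell_k$ to a linear function of $(w,t)\in\mathbb R^{d+1}$ by multiplying the rewards by $t$. It is bounded by $5H^2K$ on the body $\{\|w\|\le2H,\ |t|\le1\}$, because $|\alpha_i|\le1$.

In John coordinates for this body, let $a'_k$ represent $\ell_k/(3\eta)$, and let $y_k$ represent $(w_k,1)$. Then $\|a_k'\|_2\le\sqrt K$ and $\|y_k\|_2\le1$.

Suppose $|\mathcal I|\ge m$. Keep the first $m$ elements of $\mathcal I$, and form the matrices $G'_k$ from their vectors $a'_k$. By (9), $y_k^\top G_k'y_k\le1+(m-1)=m$. By (8), $y_k^\top a'_k>\sqrt m$. Cauchy–Schwarz gives $a_k'^\top(G_k')^{-1}a'_k\ge1$ for all $m$ indices. This contradicts Lemma B.2, since $m>6d\iota$.

Hence $|\mathcal I|\le m-1$. Adding the new epochs and the last epoch gives at most $2m$. ∎

### B.3. Proof of Theorem 2.3

We work on the event of Lemma B.1, on which Lemma B.3 applies. By (1) and Lemma A.1(2), $\|\Phi w^\dagger-Q^*\|_\infty\le2H\xi$. Since $w^\dagger\in\mathcal W_i$, optimism and Lemma B.1(3) give
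$$V^*(\mu)\le V_{w_i}(\mu)+2H\xi+16H\sqrt{d\iota/K}.$$

Along a trajectory of $g_{w_i}$, the temporal difference $\Delta_{w_i,w_i}$ equals $V_{w_i}(S_t)-R(S_t,A_t)-\gamma V_{w_i}(S_{t+1})$. Telescoping and using $\gamma^n\le1/K$, we obtain
$$V_{w_i}(\mu)-V^{g_{w_i}}(\mu)\le\mathbb E_i\tau[\Delta_{w_i,w_i}]+5H^2/K .$$

One episode overshoots the stopping threshold by at most $5H^2$. So Lemma B.1(2) gives
$$K_i\mathbb E_i\tau[\Delta_{w_i,w_i}]\le4\sqrt m\,\eta+5H^2+10H^2\sqrt{\iota K}\le5\sqrt m\,\eta .$$
Summing over at most $2m$ epochs,
$$\sum_iK_i\big(V^*(\mu)-V^{g_{w_i}}(\mu)\big)\le10m^{3/2}\eta+\big(2H\xi K+16H\sqrt{d\iota K}+5H^2\big)\le11m^{3/2}\eta .$$
Dividing by $K$ proves the theorem. ∎

### B.4. Proof of Corollary 2.4

Take $\delta=\epsilon/(8H)$, and choose $K=\tilde{\mathcal O}(d^4H^6\epsilon^{-2})$ so that the estimation error is at most $\epsilon/2$. No policy loses more than $2H$, so the failure event contributes at most $\epsilon/4$. The algorithm uses $K(n+1)$ samples. This proves part 1.

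For part 2, let $t_{\rm mix}$ be the mixing time to total variation distance $1/4$. Replace each of the $2K$ draws from $\mu_b$ by running $\pi_b$ for $t_{\rm mix}\lceil\log_2(2K/\delta)\rceil$ steps. Given the past, the law of each resulting state is within $\delta/(2K)$ of $\mu_b$. The run can therefore be coupled with one that uses exact draws, so that the two agree with probability at least $1-\delta$. This contributes a further $\epsilon/4$. ∎

## Appendix C. Discussion about Assumption 2.1

Both examples have four actions and $d=3$. To *terminate* means to move to an absorbing state with zero reward and zero features. Let $\sigma(t)=1/(1+e^{-t})$.

### C.1. The Assumption Is Weaker than Realizability for All Policies

Take three states $y_{11},y_{12},y_{22}$. At $y_{ij}$, the action $(a,a')\in\{0,1\}^2$ has feature $ae_i+a'e_j$ and reward $(a+a')/2$, and it terminates. Then
$$V^{\pi_\theta}(y_{ij})=\tfrac12\big(\sigma(\theta_i)+\sigma(\theta_j)\big).$$

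Add two initial states at which all actions have feature $e_3$ and reward zero. The first leads to $y_{12}$. The second leads to $y_{11}$ or $y_{22}$ with equal probability.

The two initial states have the same value under every log-linear policy, so $\xi=0$. Both (T) and (E) hold. However, the policy that plays $(1,1)$ at $y_{12}$ and $(0,0)$ elsewhere gives these states different values. Its $Q$-function is therefore not linear.

### C.2. The Closure Property Does Not Follow from $\xi=0$ Alone

Let $\gamma=1/2$, and consider the following states, for $i=1,\dots,N$.

- At $y$, the actions have features $2e_1,e_1,e_1,0$ and rewards $1,\frac12,\frac12,0$. All of them terminate.
- At $s_i$, two actions have features $e_1+ie_3$ and $ie_3$, earn rewards $\frac12$ and $0$, and terminate. The other two have feature $e_2$ and reward zero, and lead to $y$.
- At $o_i$, all actions have feature $e_2/2$ and reward zero, and lead to $s_i$.

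With $p=\sigma(\theta_1)$, we have $V^{\pi_\theta}(y)=p$. At $s_i$, each of the two pairs of actions has conditional value $p/2$. Hence $Q^{\pi_\theta}=\Phi\,(\frac12,\frac p2,0)^\top$ for all $\theta$. So $\xi=0$ and $w^*=(\frac12,\frac12,0)^\top$.

For $\theta=(-1,k-\frac12,1)^\top$, the greedy policy picks the feature $ie_3$ at $s_i$ when $i\ge k$, and picks $e_2$ otherwise. Therefore
$$(D_\theta w^*-R)(o_i,a)=\tfrac14\,\mathbf 1\{i\ge k\}.$$
These vectors, for $k=1,\dots,N$, are linearly independent. Eqs. (1) and (2) would place them in a space of dimension at most $2d=6$. So the conclusion of Theorem 2.1 fails when $N>6$.

This example limits the closure theorem. It is not a lower bound on sample complexity.
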